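\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\ic}{\mathrm i}
\newcommand{\be}{\mathbf e}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Bulk universality for the non-backtracking operator of dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the local statistics of the bulk eigenvalues of the non-backtracking operator of the Erd\H{o}s--R\'enyi graph $G(n,p)$, for fixed $p\in(0,1)$. These eigenvalues are the reciprocal poles of the Ihara zeta function. At the scale of their spacing, they converge to the same planar point process as the eigenvalues of a weakly non-Hermitian complex symmetric Gaussian matrix. We deduce an explicit limit law for their distances to the critical circle. In particular, the graph-theoretic Riemann hypothesis fails for almost every graph, and the proportion of non-trivial poles violating it converges to an explicit constant in $(0,1)$. The main tool is a comparison theorem which replaces the degree matrix in the Ihara--Bass formula by an independent GOE matrix.
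\end{abstract}

\maketitle

\section{Introduction}

The non-backtracking operator of a finite graph $G$ is the matrix $B$ indexed by the oriented edges of $G$, with entries
\[
B_{(i,j),(k,\ell)}=\mathbf 1_{j=k,\ i\neq \ell}.
\]
The Ihara zeta function of $G$ is $1/\det(I-uB)$. Let $\lambda_1$ be the Perron eigenvalue of $B$. The graph satisfies the \emph{Riemann hypothesis} if no eigenvalue has $\sqrt{\lambda_1}<|\lambda|<\lambda_1$, see \cite{HST,Terras}. For regular graphs this is the Ramanujan property, and the spectrum of $B$ is an explicit function of the adjacency spectrum. For irregular graphs the eigenvalues spread out in the plane. Horton, Stark and Terras \cite{HST,Terras} explored numerically how they are spaced and how far random graphs are from the Riemann hypothesis.

For $G(n,d/n)$ with $d>1$ fixed, the second largest modulus is $\sqrt d+o(1)$, by the upper bound of \cite{BLM} and the lower bound of \cite{McK}. When the mean degree is $\omega(\log n)$, which includes the dense case, Wang and Wood \cite{WW} showed that the rescaled spectrum converges to a measure on a circle. Coste and Zhu \cite{CZ} obtained a finer description for block models, including the real eigenvalues inside the circle, from a Bauer--Fike theorem for quadratic eigenvalue problems. Both papers replace the degree matrix by a scalar and bound the error. For fixed $p$, the perturbation bound of \cite{CZ} is $O((n\log n)^{1/4})$, and the inequalities of \cite{KS} place the non-real eigenvalues within $O(\sqrt{\log n})$ of the circle. The spacing between eigenvalues, however, is of order $n^{-1/2}$.

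In this paper we compute the exact effect of the degrees, at the scale of the spacing, for every fixed $p$.

\subsection*{Notations}
We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Scalars are identified with multiples of $I$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-k})$ for all $k$. We write $a\prec b$ or $a=O_\prec(b)$ if, for each $\varepsilon>0$, $|a|\le n^\varepsilon b$ with overwhelming probability. A \emph{GOE matrix} is real symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it. Throughout, $X$ and $X'$ are GOE matrices, independent of each other and of the graph. Point processes carry the vague topology, and holomorphic functions that of locally uniform convergence.

\subsection{Setting: dense Erd\H{o}s--R\'enyi graphs}
Fix $p\in(0,1)$ and set $\sigma=\sqrt{p(1-p)}$. Let $A$, $D$ and $\bar d$ be the adjacency matrix, the degree matrix and the empirical mean degree of $G(n,p)$. The Ihara--Bass formula \cite{Bass} reads
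\begin{equation}\label{IB}
\det(z-B)=(z^2-1)^{n\bar d/2-n}\det(z^2-zA+D-1).
\end{equation}
The $2n$ zeros of the last determinant are the \emph{non-trivial eigenvalues}. Sums over $\lambda$ run over them, with multiplicity. We use the coordinate
\[
J(z)=\frac1{\sigma\sqrt n}\Big(z+\frac{\bar d-1}{z}\Big),
\]
which is conformal on the upper half-plane. For a regular graph, the numbers $J(\lambda)$ would be the rescaled eigenvalues of $A$. To an energy $E\in(-2,2)$ we attach the constants
\begin{equation}\label{constants}
\varrho=\sqrt{1-\frac{E^2}4},\qquad
\tau=\frac{\varrho}{\sqrt p}\sqrt{1-\frac{(1-p)E^2}{4}},\qquad
b=\frac{1-3p}{2}E^2-(1-2p).
\end{equation}
Note that $\varrho/\pi$ is the semicircle density.

\subsection{Main results}
We first describe the limit. For $\tau>0$ define the positive function
\begin{equation}\label{density}
f_\tau(y)=\frac18\int_0^1\!\!\int_{-1}^1\frac{(1-u^2)\,P(s,u,y)}{(1-s)\sqrt{2\pi\tau^2(1+s)}}
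\exp\Big(-\frac{2\tau^2s}{1-s}-\frac{y^2}{2\tau^2(1+s)}-2\tau^2u^2+2uy\Big)\,du\,ds,
\end{equation}
where
\[
P(s,u,y)=\frac{8\tau^2s}{1-s^2}+4s^2\Big(\frac{y}{1+s}+\frac{2\tau^2u}{1-s}\Big)^2+\frac{16\tau^4s(1-u^2)}{(1-s)^2}.
\]

\begin{theorem}\label{thm:limit}
For each $\tau>0$, the eigenvalues of the $n\times n$ matrix $\sqrt n\,X'+\ic\tau X$ converge in law to a point process $\cZ_\tau$ on $\mathbb C$. This process is stationary and ergodic under real translations. Its intensity at $x+\ic y$ is $f_\tau(y)/\pi$, and $\int f_\tau=1$.
\end{theorem}

Our main theorem says that this process describes the non-backtracking spectrum.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and $E\in(-2,2)$, and let $\varrho,\tau,b$ be as in \eqref{constants}. Then the point process
\[
\sum_{\lambda:\ \im\lambda>0}\delta_{\,n\varrho\,(J(\lambda)-E)}
\]
converges in law to $\cZ_\tau$ translated by $\ic\tau b/\sigma$.
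\end{theorem}

A unit of length in this theorem is a distance of order $n^{-1/2}$ in the $\lambda$-plane, and the imaginary direction is the radial one. Summing over the windows gives the radial profile of the spectrum.

\begin{theorem}\label{thm:radial}
Fix $p\in(0,1)$. Let $\mathsf E$ follow the semicircle law on $[-2,2]$ and, given $\mathsf E$, let $\mathsf Y$ have density $f_{\tau(\mathsf E)}$. Then, weakly in probability,
\[
\frac1{2n}\sum_\lambda\delta_{\big(\frac{2\re\lambda}{\sigma\sqrt n},\ |\lambda|^2-\lambda_1\big)}
\longrightarrow
\mathrm{Law}\Big(\mathsf E,\ b(\mathsf E)-(1-p)+\frac{\sigma\mathsf Y}{\tau(\mathsf E)}\Big).
\]
In particular, the proportion of non-trivial eigenvalues with $\sqrt{\lambda_1}<|\lambda|<\lambda_1$ converges in probability to
\[
\int_{-2}^2\frac{\varrho(E)}{\pi}\int_{\tau(E)(1-p-b(E))/\sigma}^\infty f_{\tau(E)}(y)\,dy\,dE\ \in(0,1).
\]
\end{theorem}

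The case $p=1/2$ is the uniform measure on labelled graphs. Hence almost every graph has a linear number of poles violating the Riemann hypothesis. By contrast, a random regular graph of degree $n/2$ satisfies the hypothesis with high probability \cite{He}.

\subsection{Degree fluctuations and weak non-Hermiticity}
A matrix is called weakly non-Hermitian when its eigenvalues leave a line by distances comparable to their spacing. This regime was introduced in \cite{FKS}. For complex symmetric matrices, the mean density was computed by supersymmetry in \cite{SFT}, in a form different from \eqref{density}. Our derivation uses the Kac--Rice approach advocated in \cite{Fyo}; see also \cite{AFS} for the strongly non-Hermitian case. The closest universality theorem we know is due to Osman \cite{Osman}. It treats a pair of independent Hermitian Wigner matrices, for which the limit is determinantal.

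In \eqref{IB} the non-Hermitian part comes from $D$, which is a function of $A$. We prove that $D$, suitably centered, nevertheless acts like an \emph{independent} GOE matrix. For deterministic observables, Gaussian matrix elements in the eigenbasis of a Wigner matrix were obtained in \cite{CES,BC} from the eigenvector moment flow. We interpolate instead at the level of Hermitized log-determinants, as in \cite{TV}, using the cumulant expansion \cite{KKP}. By exchangeability, the derivative along the interpolation is expressed through two vertices. Their two rows can be made Gaussian at negligible cost, and a rotation of one coordinate plane then makes the leading terms cancel.

Our results require $p$ to be fixed. They do not cover the regime $p\to0$ of \cite{CZ}, or the local statistics at $E=\pm2$.

\subsection*{Organization of the paper}
Section \ref{sec:pert} proves the comparison theorem. Section \ref{sec:gauss} studies the Gaussian perturbation and proves Theorem \ref{thm:limit}. Theorems \ref{thm:main} and \ref{thm:radial} are proved in Section \ref{sec:proof}.

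\section{Perturbation of the non-backtracking spectrum}\label{sec:pert}

\subsection{A comparison theorem for the degree matrix}
Fix $E\in(-2,2)$ and $\gamma\in\mathbb C$, and put
\[
\mu=p/\sigma,\qquad \kappa=(1-2p)/\sigma,\qquad c=\kappa(E^2-1).
\]
Let $\be=n^{-1/2}(1,\dots,1)^\top$, $\Delta_u=e_ue_u^\top$ and $\Delta_{uv}=e_ue_v^\top+e_ve_u^\top$. Let $W$ have zero diagonal and entries $W_{uv}=(A_{uv}-p)/(\sigma\sqrt n)$. These have variance $1/n$ and third moment $\kappa n^{-3/2}$. The matrices $H=A/(\sigma\sqrt n)$ and $\xi=(D-\bar d)/(\sigma\sqrt n)$ satisfy
\begin{equation}\label{Hxi}
H=W+\mu\sqrt n\,\be\be^\top-\frac{\mu}{\sqrt n},\qquad
\xi=\sum_{u<v}W_{uv}\Big(\Delta_u+\Delta_v-\frac2n\Big).
\end{equation}
For $\theta\in[0,\pi/2]$ set
\begin{equation}\label{Y}
Y_\theta=\cos\theta\Big(\frac{\xi}{\sqrt n}-\frac cn\Big)+\sin\theta\,\frac Xn+\frac cn ,
\end{equation}
so that $Y_0=\xi/\sqrt n$ and $Y_{\pi/2}=(X+c)/n$. For any pair $(H,Y)$ of real symmetric matrices define
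\[
M(w)=H-\gamma Y-E-\frac{w}{n\varrho},\qquad
L(w,\delta)=\frac12\log\det\Big(M(w)^*M(w)+\frac{\delta^2}{n^2}\Big).
\]
Let $\mathcal K\subset\mathbb C\times(0,\infty)$ be compact. An \emph{observable} is a function $F(H,Y)=\Psi(L|_{\mathcal K})$, where $\Psi:C(\mathcal K)\to\mathbb R$ is fixed, bounded, has bounded Fr\'echet derivatives of every order, and is unchanged when a constant is added to its argument.

\begin{theorem}\label{thm:compare}
For every observable, $\EE F(H,Y_0)-\EE F(H,Y_{\pi/2})\prec n^{-1/6}$.
\end{theorem}

\subsection{Resolvent bounds}
A \emph{hybrid pair} is obtained from $(H,Y_\theta)$ by choosing a deterministic set of entries $W_{uv}$, replacing them in $H$ by independent $N(0,1/n)$ variables, and deleting them from the sum defining $\xi$. All estimates below are uniform in this set and in $\theta$. Standard bounds give $\|W\|\prec1$ and $\|Y\|\prec n^{-1/2}$.

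Write $Z_a=\left(\begin{smallmatrix}0&a\\ \bar a&0\end{smallmatrix}\right)$. Since $M$ is complex symmetric, its Hermitization is
\[
\cH=\begin{pmatrix}0&M\\ \overline M&0\end{pmatrix}=Z_1\otimes(H-E)-Z_\gamma\otimes Y-\frac1{n\varrho}Z_w\otimes I .
\]
Let $\cG=(\cH-\ic\eta)^{-1}$. For $\eta=\delta/n$ we have $L=\frac12\log|\det(\cH-\ic\eta)|$.

\begin{lemma}\label{lem:local}
For a hybrid pair and $\eta=\delta/n$, simultaneously for all $(w,\delta)\in\mathcal K$, all vertices $u$ and all unit vectors $a\in\mathbb C^2$,
\[
\langle a\otimes e_u,|\cG|\,a\otimes e_u\rangle\prec1,\qquad
\langle a\otimes \be,|\cG|\,a\otimes \be\rangle\prec n^{-1/3}.
\]
\end{lemma}

\begin{proof}
First let $\eta\in[n^{-1+\varepsilon},1]$. Let $\cG_{uu}$ be the $2\times2$ block of $\cG$ at $u$, and $\langle\cG\rangle=\frac1n\sum_u\cG_{uu}$. The Hermitian matrices $M\overline M$ and $\overline MM$ are complex conjugates of each other. Hence $\cG_{uu}=\ic f_u+Z_{h_u}$ for some $f_u>0$ and $h_u\in\mathbb C$. Any matrix of this form is a multiple of a unitary matrix, and this applies to
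\[
K=EZ_1+\ic\eta+Z_1\langle\cG\rangle Z_1 .
\]
With $f=\frac1n\sum f_u$, we claim that
\begin{equation}\label{schur}
\|\cG_{uu}^{-1}+K\|\prec(1+f)(n\eta)^{-1/2}.
\end{equation}

Let $\cH^{(u)}$ be the minor without the vertex $u$, let $\cG^{(u)}$ be its resolvent, and let $\mathcal Y$ be the pair of columns at $u$ with the diagonal block removed. Schur's formula gives
\[
\cG_{uu}^{-1}=-EZ_1-\ic\eta-\mathcal Y^*\cG^{(u)}\mathcal Y+O_\prec(n^{-1/2}).
\]
Set $\mathcal W=Z_1\otimes(W_{vu})_{v\ne u}$ and $r=n^{-1/2}I_2\otimes(\be_v)_{v\neq u}$. By \eqref{Hxi}, $\mathcal Y=\mathcal W+\cH^{(u)}r+r'$, with $\|r\|,\|r'\|\prec n^{-1/2}$ and $\|\mathcal W\|,\|\cH^{(u)}r\|\prec1$. As $\cG^{(u)}$ is normal and $\|\cH^{(u)}\cG^{(u)}\|\le1$,
\[
\mathcal Y^*\cG^{(u)}\mathcal Y=\mathcal W^*\cG^{(u)}\mathcal W+O_\prec\big(n^{-1/2}\|\cG^{(u)}\mathcal W\|+(n\eta)^{-1}+n^{-1/2}\big).
\]
Deleting the entries $W_{uv}$ from $\xi$ changes $\cH^{(u)}$ by $O_\prec(1/n)$ in norm, which is $o(\eta)$. The resulting resolvent $\cG'$ is independent of $\mathcal W$. Moreover $\|\cG\|_{\HS}^2=2nf/\eta$, and $\cG-\cG^{(u)}\oplus0$ has bounded rank and norm at most $2/\eta$. So $\cG^{(u)}$ and $\cG'$ have Hilbert--Schmidt norm $O(n\psi)$, where $\psi^2=f/(n\eta)+(n\eta)^{-2}$. The Hanson--Wright inequality gives
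\[
\mathcal W^*\cG'\mathcal W=Z_1\langle\cG'\rangle Z_1+O_\prec(\psi),\qquad \|\cG'\mathcal W\|\prec\sqrt n\,\psi .
\]
By the resolvent identity, the same estimates hold for $\cG^{(u)}$, with an additional error $O_\prec(\psi^2)$ in the first. Finally $\langle\cG^{(u)}\rangle-\langle\cG\rangle=O(1/(n\eta))$. This proves \eqref{schur}. By a union bound over a polynomially fine net, it holds simultaneously in $u$, $\eta$ and $w$.

We have $f\le\|\langle\cG\rangle\|\le\|K\|+3$. If $\|K\|\ge1/5$, then \eqref{schur} gives $\cG_{uu}=-K^{-1}+o(1/\|K\|)$. Averaging over $u$ yields $(1-o(1))/\|K\|\le\|K\|+3$, and so $\|K\|\ge1/4$. At $\eta=1$ we have $\|K\|\ge1$. By continuity in $\eta$, we get $\|K\|\geq1/4$ and $\|\cG_{uu}\|\le5$ on the whole range, with overwhelming probability. Thus the spectral measure of $\cH$ at $a\otimes e_u$ gives mass $O(s)$ to $[-s,s]$ for all $s\ge n^{-1+\varepsilon}$. A dyadic decomposition proves the first bound of the lemma.

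For the second, let $t=n^{-1/3}$. Let $W'$ be $W$ with independent diagonal entries $\pm n^{-1/2}$ added, and put $H'=W'+\mu\sqrt n\,\be\be^\top$. By the isotropic law for generalized Wigner matrices \cite{BEKYY}, the number $g=\be^\top(W'-E-\ic t)^{-1}\be$ is within $O_\prec((nt)^{-1/2})$ of the Stieltjes transform of the semicircle law. So $|g|\ge1/2$ with overwhelming probability, and
\[
t\,\be^\top\big((H'-E)^2+t^2\big)^{-1}\be=\im\frac1{\mu\sqrt n+1/g}=O(1/n).
\]
Since $\|\cH-Z_1\otimes(H'-E)\|\prec n^{-1/2}$, we have $\cH^2+t^2\ge\frac12I_2\otimes((H'-E)^2+t^2)$. The quadratic form of $(\cH^2+t^2)^{-1}$ at $a\otimes\be$ is therefore $O(1/(nt))$. Now use
\[
(x^2+\eta^2)^{-1/2}\le \frac{2t^2}{\eta(x^2+t^2)}+\sqrt2\,(x^2+t^2)^{-1/2}
\]
and Jensen's inequality. The form of $|\cG|$ at $a\otimes\be$ is $O(t+(nt)^{-1/2})=O(n^{-1/3})$.
\end{proof}

For a real symmetric matrix $U$, let
\[
N(U)=\sup_{(w,\delta)\in\mathcal K}\ \sup_{Z\in\mathbb C^{2\times2},\,\|Z\|\le1}\big\||\cG|^{1/2}(Z\otimes U)|\cG|^{1/2}\big\|_1 .
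\]
Lemma \ref{lem:local} gives $\Tr|\cG|\prec n$ and
\begin{equation}\label{N}
N(\Delta_u),\,N(\Delta_{uv})\prec1,\qquad N(e_u\be^\top+\be e_u^\top),\,N(\be\be^\top)\prec n^{-1/6},\qquad N(U)\prec n\|U\|.
\end{equation}
Denote by $\partial_U$ the derivative with respect to $H$ in the direction $U$, and by $\nabla_U$ the derivative with respect to $Y$. We write $\partial_u,\partial_{uv},\nabla_u,\nabla_{uv}$ for the directions $\Delta_u,\Delta_{uv}$, and $\bar\nabla=\frac1n\sum_u\nabla_u$. Derivatives of $L$ are real parts of traces of products of factors $\cG(Z\otimes U_j)$. Hence
\begin{equation}\label{derivative}
\text{a derivative of $L$ or $F$ in directions $U_1,\dots,U_k$ is }O\big(N(U_1)\cdots N(U_k)\big).
\end{equation}
This bound persists, with the same $N$, after adding to $\cH$ finitely many terms $Z\otimes U$ with $\|Z\|N(U)=o(1)$. Indeed, by a Neumann series the new resolvent is $|\cG|^{1/2}V|\cG|^{1/2}$ with $\|V\|\le2$. This controls all Taylor remainders below. Since $\|\cG\|=O(n)$ always, exceptional events do not contribute to expectations.

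For deterministic quantities, we write $a\simeq a'$ if $a-a'\prec n^{-1/6}$. In the rest of this section, expectations are taken at $(H,Y_\theta)$, whose law is invariant under permutations of the vertices. The total derivative with respect to $W_{12}$ is
\[
\mathcal D=\partial_{12}+n^{-1/2}\cos\theta\,(\nabla_1+\nabla_2-2\bar\nabla).
\]
If $\Phi$ is a derivative of $F$ in directions among $\Delta_u$, $\Delta_{uv}$ and $I/n$, Taylor's formula gives the cumulant expansion
\begin{equation}\label{cumulant}
\EE[W_{12}\Phi]=n^{-1}\EE\mathcal D\Phi+\tfrac\kappa2n^{-3/2}\EE\mathcal D^2\Phi+O_\prec(n^{-2}).
\end{equation}

\subsection{Two approximate symmetries}
The first lemma exchanges diagonal and off-diagonal perturbations.

\begin{lemma}\label{lem:rotation}
We have $\EE(\nabla_1-\nabla_2)^2F\simeq\EE\nabla_{12}^2F$ and $\EE(\partial_1-\partial_2)(\nabla_1-\nabla_2)F\simeq\EE\partial_{12}\nabla_{12}F$.
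\end{lemma}

\begin{proof}
Let $\Phi$ be any of the four derivatives in the statement. One at a time, replace the $2(n-2)$ entries $W_{iv}$ with $i\le2<v$ by Gaussian variables, and delete them from $\xi$. At each step, expand $\Phi$ around the pair in which that entry vanishes. The first-order terms have mean zero. The second-order terms differ in mean only through the dependence of $Y$ on the entry, hence by $O_\prec(n^{-3/2})$. The remainders are $O_\prec(n^{-3/2})$ as well. Altogether $\EE\Phi$ changes by $O_\prec(n^{-1/2})$.

Next, subtract $\mu\sum_{i\le2}(e_i\be^\top+\be e_i^\top)$ from $H$, set the upper left $2\times2$ corner of $H$ to zero, and delete $W_{12}$ from $\xi$. By \eqref{N} and \eqref{derivative}, this changes $\Phi$ by $O_\prec(n^{-1/6})$.

Now the entries $H_{iv}$ with $i\le2<v$ are i.i.d.\ centered Gaussian variables, independent of everything else, and $\xi_{11}=\xi_{22}$. So the law of the pair is invariant under simultaneous conjugation by rotations of the plane spanned by $e_1,e_2$. The function $F$ is also invariant. A rotation by $\pi/4$ maps $\Delta_1-\Delta_2$ to $\Delta_{12}$, which proves both claims.
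\end{proof}

The second lemma shows that the third cumulant only translates the spectrum.

\begin{lemma}\label{lem:third}
For $\Phi=(\nabla_1-\bar\nabla)F$ we have $\EE\partial_{12}^2\Phi\simeq2(E^2-1)\,\EE\bar\nabla F$.
\end{lemma}

\begin{proof}
We first rescale one row. Write $U^\sharp=\Delta_1U+U\Delta_1$. Since $W^\sharp=\sum_{v\ne1}W_{1v}\Delta_{1v}$, exchangeability and \eqref{cumulant} give
\[
\EE\partial_{W^\sharp}\Phi=(n-1)\EE[W_{12}\,\partial_{12}\Phi]\simeq\EE\partial_{12}^2\Phi .
\]
By \eqref{Hxi} and \eqref{N}, $W^\sharp=(H-E)^\sharp+2E\Delta_1+U$ with $N(U)\prec n^{-1/6}$. Also
\[
Y^\sharp=2Y_{11}\Delta_1+\frac{\sin\theta}{n}\sum_{v\neq1}X_{1v}\Delta_{1v}.
\]
The bound $Y_{11}\prec n^{-1/2}$ and Gaussian integration by parts give $\EE\nabla_{Y^\sharp}\Phi\simeq0$. In terms of the vector field $T=\partial_{(H-E)^\sharp}+\nabla_{Y^\sharp}$, we have obtained
\begin{equation}\label{row}
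\EE\partial_{12}^2\Phi\simeq\EE T\Phi+2E\,\EE\partial_1\Phi .
\end{equation}
Let $Z=\ic\delta+Z_w/\varrho$. Then $T\cH$ is the anticommutator of $I_2\otimes\Delta_1$ with $\cG^{-1}+n^{-1}Z\otimes I$. Therefore
\[
TL=2+n^{-1}\re\Tr\cG(Z\otimes\Delta_1).
\]
The constant does not affect $\Psi$, so $(\nabla_1-\bar\nabla)TF\prec1/n$. For a fixed direction $U$ we have $\nabla_UT=T\nabla_U+\nabla_{U^\sharp}$. Taking $U=\Delta_1-I/n$ gives $T\Phi=-2\nabla_1F+O_\prec(1/n)$, and so $\EE T\Phi\simeq-2\EE\bar\nabla F$.

It remains to show that $\EE\partial_1\Phi\simeq E\,\EE\bar\nabla F$. For this we rescale the whole matrix. By exchangeability, Lemma \ref{lem:rotation} and \eqref{cumulant},
\[
\EE\partial_1\Phi\simeq\tfrac12\EE(\partial_1-\partial_2)(\nabla_1-\nabla_2)F\simeq\tfrac12\EE\partial_{12}\nabla_{12}F
\simeq\tfrac{n-1}2\EE[W_{12}\nabla_{12}F]=\EE\nabla_{W/n}F .
\]
By \eqref{Hxi} and \eqref{N}, the last term is $\simeq E\,\EE\bar\nabla F+\EE\nabla_{(H-E)/n}F$. The derivative $\nabla_{(H-E)/n}$ moves $M$ in the direction
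\[
-\frac{\gamma M}{n}-\frac{\gamma^2Y}{n}-\frac{\gamma w}{n^2\varrho}.
\]
The last two terms contribute $O_\prec(n^{-1/2})$ to the derivative of $L$. The first contributes
\[
-\frac{\re\gamma}{n}\Tr\frac{M^*M}{M^*M+\eta^2}=-\re\gamma+O\Big(\frac\eta n\Tr|\cG|\Big)=-\re\gamma+O_\prec(1/n).
\]
Again the constant does not affect $\Psi$, so $\EE\nabla_{(H-E)/n}F\simeq0$. Substituting in \eqref{row} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Let $\Phi=(\nabla_1-\bar\nabla)F$. By \eqref{Hxi}, \eqref{Y} and exchangeability,
\[
\frac{d}{d\theta}\EE F=-\sin\theta\,\Big(\sqrt n\,(n-1)\EE[W_{12}\Phi]-c\,\EE\bar\nabla F\Big)+\cos\theta\,\EE\nabla_{X/n}F .
\]
Gaussian integration by parts gives $\EE\nabla_{X/n}F\simeq\frac12\sin\theta\,\EE\nabla_{12}^2F$. By \eqref{cumulant},
\[
n^{3/2}\EE[W_{12}\Phi]\simeq\sqrt n\,\EE\partial_{12}\Phi+\cos\theta\,\EE(\nabla_1+\nabla_2-2\bar\nabla)\Phi+\tfrac\kappa2\EE\partial_{12}^2\Phi .
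\]
In the first term, exchangeability allows us to replace the direction $\sqrt n\Delta_{12}$ by
\[
\frac{\sqrt n}{n-1}\sum_{v\ne1}\Delta_{1v}=\frac n{n-1}(e_1\be^\top+\be e_1^\top)-\frac{2\sqrt n}{n-1}\Delta_1 .
\]
So this term is $\simeq0$, by \eqref{N}. The second term is $\simeq\frac12\cos\theta\,\EE(\nabla_1-\nabla_2)^2F$ by exchangeability, hence $\simeq\frac12\cos\theta\,\EE\nabla_{12}^2F$ by Lemma \ref{lem:rotation}. The third is $\simeq c\,\EE\bar\nabla F$ by Lemma \ref{lem:third}. All contributions cancel, and $\frac d{d\theta}\EE F\simeq0$ uniformly in $\theta$.
\end{proof}

\section{The Gaussian perturbation}\label{sec:gauss}

In this section $H$ is either $A/(\sigma\sqrt n)$ or $X'/\sqrt n$. Fix $E\in(-2,2)$, put $\beta=E/(2\varrho)$, and let $x_i^{(n)}$ be the eigenvalues of $n\varrho(H-E)$.

\subsection{The characteristic polynomial of $H$}
We rely on the following known result: \emph{for both choices of $H$, the points $x_i^{(n)}$ converge in law to the $\mathrm{Sine}_1$ process $(x_i)_{i\in\mathbb Z}$ of intensity $1/\pi$.} For the GOE see \cite{Mehta}. For $G(n,p)$ this is bulk universality \cite{EKYY,HLY}, in the fixed-energy form of \cite{LSY}. The process $\mathrm{Sine}_1$ is simple and stationary. It is mixing, because its Pfaffian kernel decays, and its number variance is logarithmic \cite{Mehta}. We label points increasingly, with $x_0\le0<x_1$.

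By the Borel--Cantelli lemma, the signed number of points between $0$ and $x$ is almost surely $x/\pi+O(|x|^{2/3})$. So we may define
\[
\chi(u)=\lim_{R\to\infty}\prod_{|x_i|<R}\Big(1-\frac u{x_i}\Big),\qquad h=-\chi'/\chi .
\]
The function $\chi$ is the stochastic zeta function of \cite{CNN,VV}. Integration by parts against the counting function gives, almost surely, as $y\to+\infty$ and $|u|\to\infty$,
\begin{equation}\label{chi}
h(\ic y)\to\ic,\qquad \log|\chi(\pm\ic y)|=y+o(y),\qquad \log|\chi(u)|\le|\im u|+o(|u|).
\end{equation}
Near the real axis, the last bound uses that $|\chi(u)|$ increases with $|\im u|$.

\begin{lemma}\label{lem:chi}
The functions $\chi_n(u)=\prod_i(1-u/x_i^{(n)})$ converge in law to $e^{\beta u}\chi(u)$.
\end{lemma}

\begin{proof}
Fix $y\ge1$. Let $z=E+\ic y/n$, $G=(H-z)^{-1}$, $m=\frac1n\Tr G$ and $\Pi=1+zm+m^2=\frac1n\Tr HG+m^2$. Then
\[
\EE|\Pi|^2=\frac1{n^2}\sum_{u,v}\EE\Big[-\overline\Pi\,G_{uv}^2-\frac2nG_{uv}\,\overline{(z+2m)(G^2)_{uv}}\Big]+o(1).
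\]
For the GOE this is Gaussian integration by parts. For the graph, Lemma \ref{lem:local} with $\gamma=w=0$ gives $G_{uv}\prec1$ and $\be^\top G\be\prec1$. We may thus replace $\Tr HG$ by $\Tr WG$ and use the cumulant expansion to first order, with total error $O_\prec(n^{-1/2})$.

Since $\|G\|_{\HS}^2=n^2\im m/y$ and $\|G\|\le n/y$, we get
\[
\EE|\Pi|^2\le y^{-1}\EE|\Pi m|+Cy^{-2}\EE(1+|m|^2)+o(1).
\]
As $|m|^2\le C(1+|\Pi|)$, this yields $\EE|\Pi|^2\le Cy^{-2}+o(1)$. The roots of $1+Em+m^2$ are $-E/2\pm\ic\varrho$, and $\im m>0$. Hence
\begin{equation}\label{weaklaw}
\limsup_{n}\EE|m+E/2-\ic\varrho|^2\le Cy^{-2}.
\end{equation}

We conclude as in \cite{AW}. The functions $h_n=-\chi_n'/\chi_n$ are Herglotz, and $h_n(\ic\varrho y)=m/\varrho$. So they form a tight sequence. A subsequential limit, taken jointly with the points, has representing measure $\sum\delta_{x_i}$. It therefore equals $h(u)+a_0+a_1u$ for some real random $a_0,a_1$. Letting $y\to\infty$ in \eqref{weaklaw} and \eqref{chi} gives $a_1=0$ and $a_0=-\beta$. In a Skorokhod representation, the convergence of $h_n$ extends to $\mathbb C\setminus\{x_i\}$ by Vitali's theorem. Integrating from $0$ and applying the maximum principle proves the lemma.
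\end{proof}

\subsection{The limiting entire function}
Extend $X$ to an array indexed by $\mathbb Z$, independent of $(x_i)$. For a finite set $S$, expand $\det(X_{ij})_{i,j\in S}$ over permutations, and replace each factor $X_{ij}^2$ coming from a transposition by $X_{ij}^2-1$. Call the result $\mathsf D_S$. It lies in the Wiener chaos of order $|S|$. Distinct unoriented cycle structures give orthogonal monomials. Hence the $\mathsf D_S$ are orthogonal, and
\[
\EE\mathsf D_S^2=\sum_{\text{permutations of }S}2^{\#\text{cycles}}=(|S|+1)!\,.
\]
Let $g$ be a standard Gaussian variable. The signed number of perfect matchings of a set of size $k$ is $\EE(\ic g)^k$. Expanding a finite determinant into principal minors therefore gives
\begin{equation}\label{wick}
\det\big(\mathrm{diag}(x_i)-\omega X-w\big)=\sum_S(-\omega)^{|S|}\,\mathsf D_S\ \EE_g\prod_{i\notin S}(x_i-w-\ic\omega g).
\end{equation}
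Accordingly, with $\chi_S(u)=\chi(u)/\prod_{i\in S}(x_i-u)$, we define
\begin{equation}\label{Xi}
\Xi_\omega(w)=\sum_{S\text{ finite}}(-\omega)^{|S|}\,\mathsf D_S\ \EE_g\,\chi_S(w+\ic\omega g).
\end{equation}
Since $(k+1)!=\int_0^\infty t^{k+1}e^{-t}dt$, we have for every $r>0$
\begin{equation}\label{norm}
\sum_S(|S|+1)!\,r^{2|S|}|\chi_S(u)|^2=\int_0^\infty te^{-t}|\chi(u_t)|^2dt,\qquad u_t=\re u+\ic\sqrt{(\im u)^2+r^2t}.
\end{equation}
The same identity holds for $\chi_n$ and for $e^{\beta u}\chi$. By \eqref{chi} and Jensen's inequality, the series \eqref{Xi} converges in $L^2$ of $(X,w)$, for $w$ in any disc, conditionally on $(x_i)$. So $\Xi_\omega$ is a random entire function.

\begin{proposition}\label{prop:gauss}
Let $\omega_n\to\omega\ne0$. Put $R_n(w)=n\varrho(H-E)-\omega_nX-w$ and $\Xi_n(w)=\det R_n(w)/\prod_ix_i^{(n)}$. Then, in law,
\[
\Xi_n(w)\longrightarrow e^{\beta w-\beta^2\omega^2/2}\,\Xi_\omega(w-\beta\omega^2).
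\]
Moreover, the supremum of $\|\Xi_n(w)R_n(w)^{-1}\|_{\HS}$ over any fixed disc is tight.
\end{proposition}

\begin{proof}
By the orthogonal invariance of $X$ we may take $H$ diagonal. By Lemma \ref{lem:chi} we may assume that $\chi_n\to e^{\beta u}\chi$ almost surely. We condition on these functions and use the same array $X$ for all $n$.

The first two logarithmic derivatives at $0$ show that $\sum1/x_i^{(n)}$ is bounded and that $\sum(x_i^{(n)})^{-2}\to\sum x_i^{-2}$. The tails of the latter sums are therefore uniformly small. Apply
\begin{equation}\label{elementary}
|1-v|\le\exp(-\re v+|v|^2/2)
\end{equation}
to the factors in the tail. We obtain $\sup_n|\chi_n(u)|\le C_\varepsilon e^{\varepsilon|u|^2}$ for all $\varepsilon>0$.

Consider the coefficients $(-\omega_n)^{|S|}(\chi_n)_S(w+\ic\omega_ng)$ as elements of the $L^2$ space of $(S,g,w)$, with weights $(|S|+1)!$ and $w$ in a disc. They converge pointwise. Their norms converge, by \eqref{norm} and dominated convergence. Hence they converge in norm. By \eqref{wick}, $\Xi_n$ converges in $L^2$ to the series \eqref{Xi} with $e^{\beta u}\chi$ in place of $\chi$. The contour shift $g\mapsto g+\ic\beta\omega$ puts this series in the stated form.

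For the last claim, $\partial\Xi_n/\partial X_{ij}=-(2-\delta_{ij})\,\omega_n\Xi_n\,(R_n^{-1})_{ij}$. So $2|\omega_n|^2\EE_X\|\Xi_nR_n^{-1}\|_{\HS}^2$ is the Gaussian Dirichlet form of $\Xi_n$. It is obtained from the orthogonal expansion of $\EE_X|\Xi_n|^2$ by inserting the factors $|S|\le4^{|S|}$. By \eqref{norm} with $r=2|\omega_n|$, it is bounded on discs, uniformly in $n$. As $\Xi_nR_n^{-1}$ is holomorphic, the sub-mean value inequality bounds its supremum.
\end{proof}

We next check that no zeros are lost in the limit.

\begin{lemma}\label{lem:mass}
Almost surely $\Xi_\omega\not\equiv0$. Its zeros form a point process which is stationary and ergodic under real translations. The expected number of zeros with real part in $[0,1]$ is at least $1/\pi$.
\end{lemma}

\begin{proof}
As $y\to\infty$, we have $\sum|x_i-\ic y|^{-2}=\im h(\ic y)/y\to0$. Hence $\chi(\ic y+v)/\chi(\ic y)\to e^{-\ic v}$. By \eqref{elementary}, this ratio is bounded by $\exp(C|v|+o(1)|v|^2)$. Divide \eqref{Xi} at $w=\ic y$ by $\chi(\ic y)$. The term $S=\varnothing$ tends to $\EE e^{\omega g}=e^{\omega^2/2}$. By \eqref{norm}, with $u=\ic y+\ic\omega g$ and $r=|\omega|$, the other terms have total conditional variance at most
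\[
\EE_g\int_0^\infty te^{-t}\,\frac{|\chi(u_t)|^2-|\chi(u)|^2}{|\chi(\ic y)|^2}\,dt .
\]
This tends to $0$ by dominated convergence, because $u_t-u\to0$. Since $\overline{\Xi_\omega(\bar w)}=\Xi_{\bar\omega}(w)$, the same holds at $-\ic y$. So along some deterministic sequence $R_k\to\infty$, almost surely,
\[
\Xi_\omega(\pm\ic R_k)/\chi(\pm\ic R_k)\to e^{\omega^2/2}.
\]
In particular $\Xi_\omega\not\equiv0$.

Translating the points by $-t$ replaces $\chi$ by $\chi(\cdot+t)/\chi(t)$. The zero process is thus an equivariant function of $\mathrm{Sine}_1$ decorated with the independent marks $X_{ij}$. This marked process is mixing, so the zeros are stationary and ergodic.

By \eqref{chi} and \eqref{norm}, $\int|\Xi_\omega(w)|^2e^{-2|\im w|-\varepsilon|w|}d^2w$ is almost surely finite for all $\varepsilon>0$. The sub-mean value inequality then gives $\log|\Xi_\omega(w)|\le|\im w|+o(|w|)$. Hence the subharmonic functions $v_k(w)=R_k^{-1}\log|\Xi_\omega(R_kw)|$ satisfy $v_k\le|\im w|+o(1)$ on compact sets, while $v_k(\pm\ic)\to1$. By \cite[Theorem 4.1.9]{Hor}, such a sequence is relatively compact in $L^1_{\rm loc}$, and each subharmonic limit $v$ satisfies $v\le|\im w|$ and $v(\pm\ic)\ge1$. The maximum principle forces $v=|\im w|$.

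Taking Laplacians, $\Xi_\omega$ has at least $(1-o(1))R_k/\pi$ zeros with real part in $[0,R_k]$. Fatou's lemma and stationarity finish the proof.
\end{proof}

Let $\cZ_\tau$ be the zero process of $\Xi_{-\ic\tau}$. By Proposition \ref{prop:gauss} for the GOE at $E=0$ and Hurwitz's theorem, it is the limit of the spectrum of $\sqrt nX'+\ic\tau X$. Moreover,
\begin{equation}\label{realpart}
\text{for every real $a$, the zeros of $\Xi_{a-\ic\tau}$ have the law of $\cZ_\tau$.}
\end{equation}
Indeed, $X_1'=(\sqrt nX'-aX)/\sqrt{n+a^2}$ and $X_1=(aX'+\sqrt nX)/\sqrt{n+a^2}$ are independent GOE matrices. We have $\sqrt nX'-(a-\ic\tau)X=k_n(\sqrt nX_1'-\omega_nX_1)$ for scalars $k_n\to1$ and $\omega_n\to-\ic\tau$. It remains to apply Proposition \ref{prop:gauss} to both sides.

\subsection{The intensity}
We compute the density of eigenvalues of the Gaussian matrix.

\begin{lemma}\label{lem:KR}
The mean density of eigenvalues of $Q=\sqrt nX'+\ic\tau X$ at $w=x+\ic y$ converges to $f_\tau(y)/\pi$, and is bounded on compact sets uniformly for large $n$.
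\end{lemma}

\begin{proof}
Apply the Kac--Rice formula to the equation $Qv=wv$ on $\mathbb C\times\mathbb{CP}^{n-1}$. The density equals
\begin{equation}\label{KR}
\frac{\pi^{n-1}}{(n-1)!}\,\EE_v\Big[p_v\ \EE\big(|\mathsf d|^2\,\big|\,Qv=wv\big)\Big].
\end{equation}
Here $v$ is uniform on the complex unit sphere, $p_v$ is the density of $Qv$ at $wv$, and $\mathsf d$ is the determinant of $Q-w$ acting on $\mathbb C^n/\mathbb Cv$. The variable $s=|v^\top v|^2$ has density $\frac{n-1}2(1-s)^{(n-3)/2}$ on $[0,1]$. By orthogonal invariance we may take $v=a_1e_1+\ic a_2e_2$, where $a_1>a_2>0$, $a_1^2+a_2^2=1$ and $a_1^2-a_2^2=\sqrt s$. Note that $4a_1^2a_2^2=1-s$.

\smallskip\noindent\emph{The density $p_v$.}
The coordinates $k\ge3$ of $Qv$ contribute
\begin{equation}\label{KR1}
\big(\pi n\sqrt{1-s}\big)^{-(n-2)}\Big[\Big(1+\frac{\tau^2a_2^2}{na_1^2}\Big)\Big(1+\frac{\tau^2a_1^2}{na_2^2}\Big)\Big]^{-(n-2)/2},
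\end{equation}
where the second factor tends to $\exp(-\tau^2\frac{1+s}{1-s})$. After an isometry of $\mathbb R^4$, the first two coordinates of $Qv=wv$ become
\begin{gather*}
a_1\sqrt nX'_{11}-a_2\tau X_{12}=a_1x,\qquad a_2\sqrt nX'_{22}+a_1\tau X_{12}=a_2x,\\
\sqrt nX'_{12}+a_1a_2\tau(X_{11}-X_{22})=0,\qquad \tau(a_1^2X_{11}+a_2^2X_{22})=y .
\end{gather*}
Their contribution is asymptotic to
\begin{equation}\label{KR2}
\frac{1}{(2\pi n)^{3/2}\sqrt{1-s}}\cdot\frac{e^{-y^2/(2\tau^2(1+s))}}{\sqrt{2\pi\tau^2(1+s)}} .
\end{equation}
In the limit, only the equation involving $y$ affects the conditional law of the individual entries of $X$.

\smallskip\noindent\emph{The determinant.}
The hyperplane $\{z:v^\top z=0\}$ is a $Q$-invariant complement of $v$. The vectors $s^{-1/4}(-\ic a_2e_1+a_1e_2),e_3,\dots,e_n$ form a basis of it, orthonormal for the bilinear form $z^\top z'$. Let $Q''$ be the minor of $Q$ on $\{3,\dots,n\}$ and $\mathsf p(w)=\det(Q''-w)$. In this basis,
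\[
\mathsf d=q_0\,\mathsf p(w)-q^\top\adj(Q''-w)\,q,
\]
where the constraint $Qv=wv$ gives
\[
q_0=-\tau\sqrt s\Big(\ic(X_{11}-X_{22})+\frac{X_{12}}{a_1a_2}\Big),\qquad
q_k=\tau s^{1/4}\Big(-\frac{X_{k1}}{a_2}+\ic\frac{X_{k2}}{a_1}\Big)\quad(k\geq3).
\]
Under the conditioning, $q_0$, the $q_k$ and $Q''$ are independent Gaussian, and the $q_k$ are centered. Their moments satisfy
\[
\EE q_0\to\frac{-2\ic sy}{1+s},\qquad \EE|q_0-\EE q_0|^2\to\frac{8\tau^2s}{1-s^2},\qquad
\EE q_k^2\to\frac{4\tau^2s}{1-s},\qquad \EE|q_k|^2\to\frac{4\tau^2\sqrt s}{1-s}.
\]
Since $\Tr\adj(Q''-w)=-\mathsf p'(w)$, Wick's formula yields
\begin{equation}\label{KR3}
\EE|\mathsf d|^2=\EE\big|q_0\,\mathsf p+(\EE q_k^2)\,\mathsf p'\big|^2+2(\EE|q_k|^2)^2\,\EE\|\adj(Q''-w)\|_{\HS}^2 .
\end{equation}

Expand $\mathsf p$ as in \eqref{wick}, using $\EE Q_{ij}^2=n-\tau^2$ and $\EE|Q_{ij}|^2=n+\tau^2$ for $i\ne j$. Let $m=n-2$ and $\tilde w=w/\sqrt{n-\tau^2}$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. Then
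\[
\EE\,\mathsf p(w_1)\overline{\mathsf p(w_2)}=m!\,(n+\tau^2)^m\sum_{j=0}^m(m-j+1)\Big(\frac{n-\tau^2}{n+\tau^2}\Big)^j\,
\frac{\mathrm{He}_j(\tilde w_1)\overline{\mathrm{He}_j(\tilde w_2)}}{j!},
\]
where the term $j$ comes from the chaos of order $m-j$. For bounded $z\sqrt j$, the Mehler--Heine formula reads
\[
\mathrm{He}_j(z)/\sqrt{j!}=(2/\pi j)^{1/4}\big(\cos(z\sqrt j-j\pi/2)+o(1)\big).
\]
Setting $j=nu^2$, we obtain, locally uniformly,
\begin{equation}\label{KR4}
\frac{\sqrt{2\pi}\,e^{-\tau^2}}{m!\,n^{m+3/2}}\ \EE\,\mathsf p(w_1)\overline{\mathsf p(w_2)}\longrightarrow
\int_{-1}^1(1-u^2)\,e^{-2\tau^2u^2-\ic u(w_1-\bar w_2)}\,du .
\end{equation}
Replacing $\mathsf p(w_1)$ by $\mathsf p'(w_1)$ inserts a factor $-\ic u$, and similarly for $w_2$. The Dirichlet form of $\mathsf p$ is $2(n+\tau^2)\EE\|\adj(Q''-w)\|^2_{\HS}$, and it inserts a factor $m-j$ in the sum. So $2\EE\|\adj(Q''-w)\|_{\HS}^2$ inserts $1-u^2$ in the integral. Altogether, \eqref{KR3} inserts exactly $P(s,u,y)$. Substituting \eqref{KR1}--\eqref{KR4} in \eqref{KR}, the integrand in $s$ converges to that of $f_\tau(y)/\pi$.

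\smallskip\noindent\emph{Domination.}
For every $k$, the second factor of \eqref{KR1} is $O((1-s)^k)$, uniformly for large $n$. The density of the first two coordinates is $O(n^{-3/2}(1-s)^{-1/2})$. Conditioning decreases Gaussian variances. The conditional means are bounded, since a corner of $Q$ equal to $wI_2$ satisfies the constraints. Hence $\EE|q_0|^2$ and $\EE|q_k|^2$ are $O((1-s)^{-1})$. The integrand is therefore bounded, uniformly in large $n$ and in $w$ in a compact set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Only the statements on the intensity remain. Let $a=2\tau^2$ and $\psi=s/(1-s)-su^2$. Carrying out the Gaussian integral over $y$, we find that $8\int f_\tau$ is the integral over $(s,u)\in[0,1]\times[-1,1]$ of
\[
\frac{1-u^2}{1-s}\Big[\frac{2as(2-s)}{1-s}+\frac{4a^2s\big(1-u^2+s(2-s)^2u^2\big)}{(1-s)^2}\Big]e^{-a\psi}.
\]
Direct differentiation shows that this equals
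\[
\frac{\partial}{\partial s}\Big[-4\Big(1+\frac{as(1-u^2)}{1-s}\Big)e^{-a\psi}\Big]
+\frac{\partial}{\partial u}\Big[\frac{2as(2-s)\,u(1-u^2)}{(1-s)^2}\,e^{-a\psi}\Big].
\]
Only the boundary $s=0$ contributes, and it gives $8$. So $\int f_\tau=1$. By Lemma \ref{lem:KR} and Fatou's lemma, the intensity measure of $\cZ_\tau$ is at most $\pi^{-1}f_\tau(y)\,dx\,dy$. By Lemma \ref{lem:mass}, its mass per unit length is at least $1/\pi$. The two measures therefore coincide.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:radial}}\label{sec:proof}

\subsection{Local statistics}
Define $\phi\in(0,\pi)$ by $\cos\phi=E\sqrt{1-p}/2$. Take $\gamma=e^{-\ic\phi}/\sqrt p$ and $\omega=\varrho\gamma$, so that $\im\omega=-\tau$. For $w$ in a fixed disc, let $z(w)$ be the point of the upper half-plane with $J(z(w))=E+w/(n\varrho)$. Since $\bar d=np+O_\prec(1)$, it is well defined with overwhelming probability, and
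\begin{equation}\label{zw}
\sqrt n/z(w)=\gamma+O_\prec(1/n).
\end{equation}
By \eqref{IB}, the points in Theorem \ref{thm:main} are the zeros of $\det\tilde M$, where
\[
\tilde M(w)=H-\frac{\xi}{z(w)}-E-\frac w{n\varrho}.
\]
Define $\tilde L$ from $\tilde M$ as $L$ was defined from $M$. By \eqref{zw}, $\tilde M$ differs from the matrix $M$ of the pair $(H,Y_0)$ by $O_\prec(n^{-3/2})\,\xi$. By \eqref{N} and \eqref{derivative}, this changes $L$ by $O_\prec(n^{-1/2})$, uniformly on $\mathcal K$.

From now on, $M$ and $L$ refer to the pair $(H,Y_{\pi/2})$. By Theorem \ref{thm:compare},
\begin{equation}\label{transfer}
\EE\Psi(\tilde L)-\EE\Psi(L)\to0\quad\text{for every observable.}
\end{equation}
In the notation of Proposition \ref{prop:gauss}, $n\varrho M(w)=R_n(w+c\omega)$. Hence $\det M(w)/\det M(0)$ converges in law to an entire function $\Theta$. By \eqref{realpart}, its zeros have the law of $\cZ_\tau+\beta\omega^2-c\omega$. Here we use that $\cZ_\tau$ almost surely avoids any given point or circle. We compute
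\[
\im(\beta\omega^2-c\omega)=\frac\tau\sigma\Big((1-2p)(E^2-1)-\frac{(1-p)E^2}2\Big)=\frac{\tau b}\sigma .
\]
The real part of the translation is irrelevant, by stationarity. So it suffices to show that the zeros of $\Theta_n(w)=\det\tilde M(w)/\det\tilde M(0)$ converge in law to those of $\Theta$.

\smallskip\noindent\emph{Removing the regularization.}
We have $0\le L(w,\delta)-L(w,0)\le\delta^2\|M(w)^{-1}\|_{\HS}^2/(2n^2)$. By the last claim of Proposition \ref{prop:gauss}, this difference tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$. This holds at any fixed point, and uniformly on any fixed circle.

By \eqref{transfer}, for fixed $w$ the difference $\tilde L(w,2\delta)-\tilde L(w,\delta)$ tends to $0$ in the same sense. Let $s_j$ be the singular values of $n\tilde M(w)$ and $t_j=\delta^2/(s_j^2+\delta^2)$. Then
\[
\tilde L(w,2\delta)-\tilde L(w,\delta)=\frac12\sum_j\log(1+3t_j),\qquad
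\tilde L(w,\delta)-\tilde L(w,0)=-\frac12\sum_j\log(1-t_j).
\]
The first sum forces $\sum t_j\to0$, so the second also tends to $0$. In particular $\det\tilde M(0)\ne0$ with probability $1-o(1)$. Now apply \eqref{transfer} to smooth functions of finitely many differences $L(w_j,\delta)-L(0,\delta)$. We obtain that the finite-dimensional distributions of $\log|\Theta_n|$ converge to those of $\log|\Theta|$.

\smallskip\noindent\emph{Tightness.}
Fix $\delta$ and a circle centered at $0$. The mean over this circle of $\log(1+e^{L(w,\delta)-L(0,\delta)})$ is tight. A compactly supported smooth function of this mean is an observable. By \eqref{transfer}, the corresponding mean for $\tilde L$ is tight too. Moreover,
\[
\log^+|\Theta_n(w)|\le\log\big(1+e^{\tilde L(w,\delta)-\tilde L(0,\delta)}\big)+\tilde L(0,\delta)-\tilde L(0,0).
\]
Choosing $\delta$ small, we see that the circular mean of $\log^+|\Theta_n|$ is tight. By subharmonicity, so is the supremum of $|\Theta_n|$ on every smaller disc.

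Thus $(\Theta_n)$ is tight. Every subsequential limit is entire, equals $1$ at $0$, and has a modulus with the law of $|\Theta|$. The modulus determines the zeros and their multiplicities. Hurwitz's theorem completes the proof of Theorem \ref{thm:main}. \qed

\subsection{The radial law}
We first locate the Perron eigenvalue. It lies between the extreme row sums of $B$, so $\lambda_1=np+O_\prec(\sqrt n)$. By \eqref{IB} and Weyl's inequality, $\lambda_1+(\bar d-1)/\lambda_1$ is within $\|D-\bar d\|/\lambda_1\prec n^{-1/2}$ of an eigenvalue of $A$. By \cite{FK}, in probability, the top eigenvalue of $A$ is $\bar d+1-p+o(1)$ and the others are $O(\sqrt n)$. Hence $\lambda_1=\bar d-p+o(1)$ in probability.

Let $w=n\varrho(J(\lambda)-E)$, where $\im\lambda>0$. We have
\[
\im J(\lambda)=\frac{\im\lambda}{\sigma\sqrt n}\cdot\frac{|\lambda|^2-\bar d+1}{|\lambda|^2}.
\]
Together with \eqref{zw}, this gives, in probability and uniformly for bounded $w$,
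\begin{equation}\label{coordinates}
\frac{2\re\lambda}{\sigma\sqrt n}=E+o(1),\qquad |\lambda|^2-\lambda_1=\frac\sigma\tau\im w-(1-p)+o(1).
\end{equation}

Let $\varphi\ge0$ be continuous with compact support in $\mathcal I\times\mathbb R$, where $\mathcal I\subset(-2,2)$ is a compact interval. Write $\varphi_\lambda=\varphi\big(2\re\lambda/(\sigma\sqrt n),|\lambda|^2-\lambda_1\big)$ and
\[
\bar\varphi(E)=\frac1\pi\int\varphi\big(E,\,b-(1-p)+\sigma y/\tau\big)f_\tau(y)\,dy .
\]
Let $S_{n,R}(E)$ be the sum of $\varphi_\lambda$ over the eigenvalues with $\im\lambda>0$ and $0\le\re w\le R$. Theorem \ref{thm:main}, formula \eqref{coordinates} and the ergodic theorem for $\cZ_\tau$ show that, for each $E$,
\begin{equation}\label{ergodic}
\lim_{R\to\infty}\limsup_{n\to\infty}\EE\big(\bar\varphi(E)-S_{n,R}(E)/R\big)_+=0 .
\end{equation}
The energies $E\in\mathcal I$ at which a given $\lambda$ is counted form a set of $\varrho(E)\,dE$-measure at most $(1+o(1))R/n$. The spectrum is also invariant under complex conjugation. Therefore
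\[
\frac1{2n}\sum_\lambda\varphi_\lambda\ge(1-o(1))\int_{\mathcal I}\frac{S_{n,R}(E)}R\,\varrho(E)\,dE .
\]
By \eqref{ergodic} and bounded convergence, the left side is at least $\int\bar\varphi\,\varrho\,dE-o(1)$ in probability. This integral is the mean of $\varphi$ under the law in Theorem \ref{thm:radial}.

That law is a probability measure on $(-2,2)\times\mathbb R$, and the empirical measures have mass one. These lower bounds, for all such $\varphi$, therefore imply weak convergence in probability.

Finally, the limit has a positive density on $(-2,2)\times\mathbb R$. So the proportion of eigenvalues with $|\lambda|^2>\lambda_1$ converges to the stated integral, which lies in $(0,1)$. By tightness, only $o(n)$ of them have $|\lambda|=\lambda_1$. This proves Theorem \ref{thm:radial}. \qed

\end{document}
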